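\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{Sparse LPN Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pt}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\wt}{\operatorname{wt}}

\title{Independent Cascade Influence Functions Are Hard to Learn\\
at Polynomially Small Retention Rates, Assuming Sparse LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each non-seed activation in a cascade is recorded
independently with probability $r$. Influence functions are then known to
be PAC learnable from a number of cascades polynomial in $1/r$. We show
that under the Discrete-Time Independent Cascade (DIC) model, the running
time cannot also be polynomial in $1/r$, assuming that sparse Learning
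Parity with Noise is hard. The result holds on $n$-node networks at
$r=n^{-\gamma}$ for every fixed $\gamma\in(0,1)$. It applies to improper
learners that know the graph and the times of the recorded activations.
The hard networks are acyclic, and both the target error and some edge
probabilities are inverse polynomial in $n$. The same networks are
learnable in polynomial time when $r$ is constant, so the hardness is
caused by the missing data. Our construction also gives an unconditional
result: no number of cascades polynomial in $n$ and $1/r$ suffices to decide
whether a given edge has probability $0$ or at least $0.8$, even when
a constant number of complete cascades would decide it.
\end{abstract}

\section{Introduction}

The influence function of a network maps a set of initial adopters to the
probabilities with which the other nodes eventually
adopt~\cite{KKT}. It has to be estimated from past cascades, and these are
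often available only as a thin random sample of the activity that took
place.

He, Xu, Kempe and Liu~\cite{HXKL} modeled this situation by keeping each
activation independently with a \emph{retention rate} $r$. They showed that
$\tilde O(n^3m/(\varepsilon^2r^4))$ such cascades suffice for proper PAC
learning on a graph with $n$ nodes and $m$ edges. The bound holds under both
the Discrete-Time Independent Cascade (DIC) and the Discrete-Time Linear
Threshold (DLT) model. Their proper learner is not efficient, and the
guarantee for their improper learner may need exponentially many features.
They asked for an efficient algorithm with a PAC guarantee. Behind this
problem is a basic question. Random loss costs only a factor polynomial in
$1/r$ in data. If a class of networks can be learned efficiently from complete
cascades, is the cost in computation polynomial as well?

There are reasons to expect that it is. No node is permanently hidden, and
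the joint distribution of any constant number of nodes can be estimated at
a cost polynomial in $1/r$. In an acyclic DIC network, the pairwise
statistics even determine the cascade distribution, one node after another.

Our main result (Theorem~\ref{thm:main}) is that the answer is no, under the
sparse Learning Parity with Noise (LPN) assumption. For every
$\gamma\in(0,1)$, no polynomial-time algorithm learns DIC influence functions
on layered networks with $r=\varepsilon=n^{-\gamma}$. The learner may be
improper, and may be given the graph, the seed distribution, the retention
rate and the activation times. The result is a worst-case one, and it needs
edge probabilities that are allowed to be inverse polynomially small.

The proof shows that random loss can act like the permanent hiding of a
node. We build a subnetwork whose effect on the rest of the graph can be
changed appreciably while the distribution of its recorded activations
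changes by less than any prescribed inverse polynomial. Several such
subnetworks are then combined to compute a secret parity.

Two further results place this theorem in context. On known acyclic graphs,
the DIC model is learnable in polynomial time for every constant $r$, and the
DLT model is learnable in time polynomial in $1/r$
(Theorem~\ref{thm:upper}). These algorithms combine known techniques. They show
that the hardness is due to the loss, and that it separates two models with
the same sample bound in~\cite{HXKL}. For inferring the network itself, we
obtain a barrier that needs no assumption: at $r=n^{-\gamma}$, no fixed
polynomial number of cascades suffices to detect an edge of probability
$0.8$ (Theorem~\ref{thm:network}).

Several lines of work are related. With complete, timed cascades, the DIC
model can be fitted by convex programming~\cite{NS,NPS}.
Lokhov~\cite{Lokhov} and Wilinski and Lokhov~\cite{WL} use message passing
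for partially observed cascades, without PAC guarantees. Influence functions
are coverage functions, and Feldman and Kothari~\cite{FK} showed that learning
those under arbitrary distributions is at least as hard as learning disjoint
DNF. That reduction does not apply here, because the terms of the DNF become
nodes whose activations reveal them. Hardness for censored Markov random
fields~\cite{MMS} likewise uses nodes that are never observed. Under
independent erasures, efficient algorithms are known at constant rates for
population recovery~\cite{MS} and for Ising models of bounded
width~\cite{GKK}. Recent work studies computational limits for Gaussian
problems with data missing not at random~\cite{VPHK} or completely at
random~\cite{Even}. We know of no earlier hardness result for influence
functions in which independent loss is the cause.

Three ingredients of our proof are borrowed. Matching low-order moments is
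the usual way to prove lower bounds for population recovery~\cite{PSW}. Our
parity gadget adapts the construction of Cai, F\"urer and
Immerman~\cite{CFI}. Our encoding of equations as examples follows that of
Daniely and Vardi~\cite{DV}. The new part is to match moments inside a DIC
network in which every auxiliary node is itself observable
(Lemmas~\ref{lem:coin} and~\ref{lem:source}).

\section{Preliminaries}

\subsection{Diffusion Models and Incomplete Cascades}

\paragraph{Diffusion Models.}
A network is a directed graph $G=(V,E)$ with $n$ nodes, $m$ edges and weights
$w_{uv}\in[0,1]$. Under the DIC model, each edge is \emph{live} independently
with probability $w_{uv}$, and the final active set $A(S)$ consists of the
nodes reachable from the seed set $S$ along live edges. The activation time
of a node is its distance from $S$ along live edges. Under the DLT model,
$\sum_u w_{uv}\le1$, and $v$ becomes active when the weight of its active
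in-neighbors reaches an independent uniform threshold in $[0,1]$. We write
$X_v$ for the indicator of $v\in A(S)$. The influence function is
$F^*_v(S)=\Pr[v\in A(S)]$.

The \emph{depth} of an acyclic graph is the length of its longest path. A
network is \emph{layered} if its nodes are divided into layers
$0,1,\dots,D$, each edge goes from a layer to the next one, and seeds occur
only in layer $0$.

\paragraph{Incomplete Cascades.}
We use the observation model of~\cite{HXKL}. A seed set $S$ is drawn from a
distribution $\mathcal P$. The learner sees $S$, and sees each node of
$A(S)\setminus S$ independently with probability $r$. A \emph{timed}
incomplete cascade also lists the activation times of the nodes seen.

\subsection{Learning Goals and the Hardness Assumption}

The learner knows $G$ and $r$ and receives independent incomplete cascades.
It learns \emph{with error $\varepsilon$ and confidence $1-\delta$} if, with
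probability at least $1-\delta$, its output $F$ satisfies
\begin{equation}\label{eq:error}
\frac1n\sum_{v\in V}\E_{S\sim\mathcal P}
\bigl[(F_v(S)-F^*_v(S))^2\bigr]\le\varepsilon .
\end{equation}
The left side equals the excess squared error used in~\cite{HXKL,NPS}. A
proper learner outputs edge weights. An efficient improper learner may output
any $F$ that can be evaluated, to any inverse polynomial accuracy, in
randomized polynomial time.

If time is ignored, then
$O\bigl((m\log(2m/\varepsilon)+\log(1/\delta))/(r\varepsilon)^2\bigr)$
cascades suffice for the DIC model, with no restriction on the weights.
Indeed, $F^*_v(S)$ is $1$-Lipschitz in the weights in the $\ell_1$ norm, so we
may search a grid of spacing $\varepsilon/(4m)$. If $\tilde X_v$ indicates that
$v$ is seen, the loss
$\frac1n\sum_{v\notin S}(F_v(S)^2-2F_v(S)\tilde X_v/r)$ lies in $[-2/r,1]$,
and its mean is the left side of~\eqref{eq:error} plus a constant.
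Hoeffding's inequality and a union bound give the claim.

\paragraph{Sparse Parities with Noise.}
Let $s\in\{0,1\}^L$ be a uniformly random secret. A \emph{$k$-sparse equation
with noise $\nu$} consists of uniformly random distinct indices
$i_1,\dots,i_k\in[L]$ and the label
$s_{i_1}\oplus\dots\oplus s_{i_k}\oplus\xi$, where $\xi$ is an independent
Bernoulli$(\nu)$ bit.

\begin{assumption}
There is a rational $\nu\in(0,1/2)$ with the following property. For every
constant $C'$ and all sufficiently large constants $k$, no randomized
polynomial-time algorithm distinguishes, with advantage $1/2$ for all large
$L$, between $L^{C'}$ independent $k$-sparse equations with noise $\nu$ and
the same number of equations with uniformly random labels.
\end{assumption}

Assumptions of this kind go back to Feige~\cite{Feige} and
Alekhnovich~\cite{Alekhnovich}. The known polynomial-time algorithms need
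about $L^{k/2}$ equations; see Bangachev et al.~\cite{BBTV} for an overview of
the evidence. We use only that the exponent is unbounded in $k$.

\section{Hardness of PAC Learning under Incomplete Observations}
\label{sec:hard}

\begin{theorem}\label{thm:main}
Suppose that the sparse LPN assumption holds. For every $\gamma\in(0,1)$ and
every integer $C\ge1$, there are constants $D$ and $k$ for which the following
is true. Consider layered DIC networks with $n$ nodes, depth at most $D$,
seed sets of size $k$, and weights in $[\lambda,1-\lambda]$, where
$\lambda=n^{-C-3}$. No polynomial-time algorithm, proper or improper, learns
their influence functions for all large $n$ with error $n^{-\gamma}$ and
confidence $2/3$ from $n^C$ timed incomplete cascades with retention rate
$r=n^{-\gamma}$. This holds even if the algorithm knows $\mathcal P$.

In particular, under the same assumption, no algorithm PAC learns layered DIC
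networks with weights in $[\lambda,1-\lambda]$ in time polynomial in $n$,
$1/\varepsilon$, $1/r$ and $\log(1/\lambda)$.
\end{theorem}

The second statement follows from the first. An algorithm with running time
$(n\log(1/\lambda)/(\varepsilon r))^a$ reads at most $n^{3a+1}$ cascades on
these instances when $n$ is large, whatever the value of $C$. By contrast,
$\tilde O(n^{2+4\gamma})$ cascades suffice if time is ignored.

We outline the three steps of the proof here. The full proof is in
Appendix~\ref{app:hard}.

\paragraph{Hiding a Coin to First Order.}
We first look for a network $H$ and signed weights $\alpha_x$ with sum $1$,
such that the $\alpha$-weighted combination of the cascades started at single
nodes $x$ has almost vanishing low-order moments. If each $x$ starts a cascade
with small probability, then changing these probabilities in the direction
$\alpha$ changes the chance that something in $H$ is active. To first order,
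it does not change what a thin sample shows.

We put weight $1/q$ on each of $q$ sinks. Their moments can be cancelled
exactly by a signed combination of cascades started in a block of constant
size that feeds all the sinks. The weights needed on the block are only
$O(1/q)$, because one cascade from the block affects all $q$ sinks at once.
We produce these cascades with a constant number of copies of the previous
level of the construction. Each level therefore multiplies the size by a
constant and divides the visible moments by $\Omega(q)$. After $h$ levels,
$O(q)$ nodes give precision $O(q^{-h})$.

\paragraph{Removing the Higher Orders.}
Two cascades may start in $H$ together, and such pairs expose the change in
the probabilities. We cancel the second-order term by attaching new copies of
$H$ upstream of pairs of old nodes, with start probabilities of second order.
We then cancel the third-order term in the same way, and so on. Each round
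raises the size to a constant power. This is affordable because the size of
$H$ can be an arbitrarily small power of $n$. The result is a \emph{source}:
a subnetwork whose distribution of outputs can be shifted by a prescribed
small signed measure, with the shift occurring, up to a tiny error, only when
none of its nodes is seen.

\paragraph{Computing a Parity.}
We place $k$ sources at the vertices of a complete graph, with two output
nodes on each edge. The seed feeding source $j$ selects a secret bit $y_j$,
which determines the sign of the shift. Swapping the two output nodes of an
edge has the same effect as flipping the bits at both of its ends. Only a few
nodes are seen, so most swaps preserve the observation, which then depends
only on the parity of almost all the bits $y_j$. It can therefore be simulated
from one noisy sparse equation. On the other hand, the activation probability
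of a node fed by all the outputs reveals the parity of all $k$ bits.

\section{Efficient Learning Algorithms for Acyclic Networks}
\label{sec:upper}

The networks of Theorem~\ref{thm:main} become easy if the retention rate is
constant, and acyclic networks are easy at polynomially small rates under the
DLT model.

\begin{theorem}\label{thm:upper}
Let $G$ be a known acyclic graph, let $r$ be known, and let $\mathcal P$ be
arbitrary. From incomplete cascades without times, influence functions can be
learned properly with error $\varepsilon$ and confidence $1-\delta$
\begin{itemize}
\item in time $\bigl(n\log(2/\lambda)/(\varepsilon\delta r)\bigr)^{O(1/r)}$
under the DIC model with weights at most $1-\lambda$;
\item in time polynomial in $n$, $1/\varepsilon$, $1/\delta$ and $1/r$ under
the DLT model.
\end{itemize}
\end{theorem}

On an acyclic graph, each node follows a generalized linear model in its
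in-neighbors. We fit it by the update of Kakade et al.~\cite{KKKS}, with the
update direction corrected for the loss as in Goel et al.~\cite{GKK}. Under the
DLT model, this direction involves only pairs of nodes. Under the DIC model,
it involves the probability that a large set contains no active node, and
estimating that is the lossy population recovery problem of Moitra and
Saks~\cite{MS}. Appendix~\ref{app:upper} has the details.

\section{Extension to Network Inference}\label{sec:network}

He et al.~\cite{HXKL} distinguish between learning influence functions and
learning the parameters of the model. Under random loss, the two tasks differ
superpolynomially in the data they need, even for a parameter that complete
cascades reveal at once.

\begin{theorem}\label{thm:network}
For every $\gamma\in(0,1)$ and $C\ge1$, there is a constant $D$ such that the
following holds for all large $n$. There are two DIC networks on the same
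layered graph, with $n$ nodes, depth at most $D$, weights in $[0,1]$ and one
fixed seed, such that:
\begin{itemize}
\item some edge has probability $0$ in the first network and at least $0.8$
in the second;
\item some event determined by the complete final active set has probability
$0$ in the first network and at least $0.3$ in the second;
\item at retention rate $n^{-\gamma}$, the two distributions of timed
incomplete cascades are within total variation distance $n^{-C}$.
\end{itemize}
\end{theorem}

The event in question is that this edge is the only cause of an activation.
Telling the two networks apart takes $O(1)$ complete cascades and
$\Omega(n^C)$ incomplete ones. No hardness assumption is involved. The proof
is in Appendix~\ref{app:network}.

\section{Conclusion and Future Work}

Assuming sparse LPN, the polynomial dependence on $1/r$ that holds for the
sample complexity of DIC influence functions cannot be achieved by an
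efficient algorithm, even on layered networks with activation times. For
detecting an edge, it cannot be achieved by any algorithm.

Our lower bounds need a polynomially small retention rate, while our DIC
algorithm is polynomial only for constant rates. The range in between,
including $r=1/\log n$, is not settled here. The lower bounds also use edge
probabilities on many scales, so they do not exclude an algorithm that is
polynomial in $1/r$ and $1/\lambda$. Finally, the construction relies on the
direction of the edges, and we do not know whether it has an analogue in
undirected networks.

\appendix

\section{Proofs for Section~\ref{sec:hard}}\label{app:hard}

We work with signed measures on the subsets of a finite set. We write $\pt_W$
for the point mass at $W$ and $\|\cdot\|$ for the $\ell_1$ norm. Convolution is
defined by $\pt_W*\pt_{W'}=\pt_{W\cup W'}$ and bilinearity. The norm is
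submultiplicative under convolution, and Markov kernels do not increase it.
Let
\[
\partial_W=\sum_{U\subseteq W}(-1)^{|W\setminus U|}\pt_U ,
\]
which is the convolution of the measures $\pt_{\{x\}}-\pt_\emptyset$ over
$x\in W$. It has norm $2^{|W|}$, and it has total mass $0$ if
$W\ne\emptyset$. The random set that contains each $x$ independently with
probability $p_x$ has law
\begin{equation}\label{eq:product}
\Pi_p=\sum_W\Bigl(\prod_{x\in W}p_x\Bigr)\partial_W .
\end{equation}
To \emph{thin} a set at rate $r$ is to keep each of its elements independently
with probability $r$. In the next two subsections, the nodes at which a
cascade starts are thinned like all others, since they will not be seeds of
the final network.

\subsection{Hiding a Coin to First Order}

\begin{lemma}\label{lem:block}
Let $t\ge1$ and $|B|=(t+1)^2$. Let $B^+$ be a set disjoint from $B$, and join
every node of $B$ to every node of $B^+$ by an edge of probability $1/2$.
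There are rational numbers $\kappa_T$, for $\emptyset\ne T\subseteq B$, that do
not depend on $B^+$, such that for all $U\subseteq B\cup B^+$ with
$0\le|U|\le t$,
\[
\sum_T\kappa_T\Pr[U\subseteq A(T)]=
\begin{cases}1&\text{if $U$ is a single node of $B^+$,}\\
0&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
For $0\le i,j\le t$, let $f_{ij}(\ell)=\binom{\ell}{i}(1-2^{-\ell})^j$. These
sequences form a basis of the span of the sequences $\ell^i2^{-j\ell}$. That
span is the solution space of the linear recurrence with characteristic
polynomial $\prod_{j=0}^t(x-2^{-j})^{t+1}$, which has order $|B|$. A solution
is determined by its values at $\ell=1,\dots,|B|$, so the square rational
matrix $(f_{ij}(\ell))_{(i,j),\ell}$ is invertible. Choose $k_1,\dots,k_{|B|}$
with $\sum_\ell k_\ell f_{ij}(\ell)=\ind\{(i,j)=(0,1)\}$, and put
$\kappa_T=k_{|T|}/\binom{|B|}{|T|}$.

If $U$ has $i$ nodes in $B$ and $j$ nodes in $B^+$, then
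$\Pr[U\subseteq A(T)]=\ind\{U\cap B\subseteq T\}(1-2^{-|T|})^j$. A uniformly
random $\ell$-subset of $B$ contains $U\cap B$ with probability
$\binom{\ell}{i}/\binom{|B|}{i}$. The sum in the lemma is therefore
$\sum_\ell k_\ell f_{ij}(\ell)/\binom{|B|}{i}$.
\end{proof}

Let $\kappa=\sum_T|\kappa_T|$, which depends only on $t$. The case
$U=\emptyset$ shows that $\sum_T\kappa_T=0$.

\begin{lemma}\label{lem:coin}
Fix $t\ge1$ and $h\ge0$. For every integer $q\ge2\kappa$, there are an acyclic
DIC network $H$, with $O_{t,h}(q)$ nodes and depth at most $2h$, and rational
weights $(\alpha_x)_{x\in H}$, such that $\sum_x\alpha_x=1$ and
$\sum_x|\alpha_x|\le1+2\kappa/q\le2$, and the following holds. If
$\tilde A(x)$ is $A(\{x\})$ thinned at rate $r$, and $2r|H|\le1/2$, then
\begin{equation}\label{eq:coin}
\Bigl\|\sum_x\alpha_x\Law(\tilde A(x))-\pt_\emptyset\Bigr\|
\le(\kappa/q)^h+4(2r|H|)^{t+1}.
\end{equation}
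\end{lemma}

\begin{proof}
Put $M(U)=\sum_x\alpha_x\Pr[U\subseteq A(\{x\})]$. We construct $H$ and
$\alpha$ by induction on $h$, maintaining that
\begin{equation}\label{eq:moments}
|M(U)|\le(\kappa/q)^h\qquad\text{whenever }1\le|U|\le t .
\end{equation}
For $h=0$, take one node of weight $1$.

Given $(H,\alpha)$, build $H'$ as follows. Take the network of
Lemma~\ref{lem:block} with $|B^+|=q$. For each nonempty $T\subseteq B$, add a
copy $H_T$ of $H$, and join every node of $H_T$ to every node of $T$ with
probability $1$. Define $\alpha'$ to be $1/q$ on $B^+$, zero on $B$, and
$-\kappa_T\alpha/q$ on $H_T$. Then $\sum_x\alpha'_x=1-\sum_T\kappa_T/q=1$ and
$\sum_x|\alpha'_x|\le1+2\kappa/q$. The depth grows by at most $2$, and
$|H'|\le2^{|B|}|H|+|B|+q$.

A cascade started in $B^+$ does not spread. A cascade started in $H_T$
consists of a cascade inside $H_T$ and an independent cascade from $T$. Let
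$M'$ be the function $M$ for $(H',\alpha')$, and let $1\le|U|\le t$. There are
three cases.
\begin{itemize}
\item If $U\subseteq B\cup B^+$, then Lemma~\ref{lem:block} and
$\sum_x\alpha_x=1$ give
\[
qM'(U)=\ind\{U\text{ is a single node of }B^+\}
-\sum_T\kappa_T\Pr[U\subseteq A(T)]=0 .
\]
\item If $U$ meets two of the copies, no cascade from a single node contains
$U$, so $M'(U)=0$.
\item If $U$ meets exactly one copy $H_T$, then
$M'(U)=-(\kappa_T/q)\,M(U\cap H_T)\Pr[U\setminus H_T\subseteq A(T)]$, so
$|M'(U)|\le(\kappa/q)^{h+1}$.
\end{itemize}
This completes the induction.

By~\eqref{eq:product}, thinning a fixed set $A$ gives the law
$\sum_{U\subseteq A}r^{|U|}\partial_U$. Hence
$\sum_x\alpha_x\Law(\tilde A(x))=\sum_Ur^{|U|}M(U)\partial_U$. The term
$U=\emptyset$ is $\pt_\emptyset$. The terms with $|U|=i$ have total norm at most
$(2r|H|)^i\max_{|U|=i}|M(U)|$. Summing, with~\eqref{eq:moments} for $i\le t$ and
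$|M(U)|\le2$ for $i>t$, gives~\eqref{eq:coin}.
\end{proof}

\subsection{Removing the Higher Orders}

\begin{lemma}\label{lem:source}
Fix a nonempty finite set $O$ and constants $g,\beta\in(0,1)$ and $c\ge1$. For
large $N$, put $\mu=1/\lceil N^\beta\rceil$ and $r_0=1/\lceil N^g\rceil$.
There is an acyclic DIC network on $Z\cup O$, of constant depth, in which the
nodes of $O$ are sinks and $|Z|\le N^{\min(g,\beta)/10}$. There is also a
probability distribution $Q$ on $2^Z\times2^O$, and the following hold.
\begin{enumerate}
\item[(a)] The measure $Q(\emptyset,\cdot)$ and the marginal of $Q$ on $2^O$
are invariant under all permutations of $O$.
\item[(b)] Let $\sigma$ be a fixed rational signed measure on $2^O$ of total
mass $0$, with $|\sigma(Y)|\le1$ for $Y\neq\emptyset$. There is a vector
$p^\sigma\in[0,6\mu]^Z$ with the following property. Start a cascade from a
set drawn from $\Pi_{p^\sigma}$, let $A$ be its final set, and let $\omega$ be
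$A\cap Z$ thinned at rate $r_0$. Then
\[
\bigl\|\Law(\omega,A\cap O)-Q-\mu\,\pt_\emptyset\otimes\sigma\bigr\|\le N^{-c}.
\]
\item[(c)] If $O=\{o\}$, every node of $Z$ has a path to $o$ whose edges have
probability $1$. For $\sigma=\pm\partial_{\{o\}}$, we have
$\sum_xp^\sigma_x=(2\pm1+o(1))\mu$.
\end{enumerate}
The network and $p^\sigma$ can be computed in time polynomial in $N$.
\end{lemma}

We call this network a \emph{source} with outputs $O$.

\begin{proof}
\emph{The network.} Let $R=\lceil2(c+1)/\beta\rceil$. We add copies of a
network $H$ from Lemma~\ref{lem:coin} in $R$ rounds. In round $1$, add a copy
$H_{1,W}$ for each nonempty $W\subseteq O$. In round $j\ge2$, add a copy
$H_{j,W}$ for each nonempty set $W$ of at most $R$ nodes added in earlier
rounds. Join every node of $H_{j,W}$ to every node of $W$ with probability
$1$. Let $Z$ be the union of the copies, and let $j(x)$ be the round in which
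$x$ was added.

If $|H|\ge2$, then $|Z|\le|H|^K$ for a constant $K\ge1$ that depends only on
$|O|$ and $R$. Choose a rational $\eta>0$ with $\eta K<\min(g,\beta)/10$, and
take $H$ with
\[
q=\lceil N^\eta\rceil,\qquad t=\lceil2(c+2)/g\rceil,\qquad
h=\lceil(c+2)/\eta\rceil .
\]
Since $|H|=O(N^\eta)$, the bound on $|Z|$ holds for large $N$. Also
$2r_0|H|\le N^{-g/2}$, so at rate $r_0$ the right side of~\eqref{eq:coin} is at
most $N^{-c-1}$. The depth is at most $R(2h+1)$.

Let $\mathcal K$ be the Markov kernel that takes a starting set in $Z\cup O$ to
$(\omega,A\cap O)$, which we regard as a subset of $Z\cup O$. A cascade from
$x\in H_{j,W}$ is the disjoint union of a cascade inside $H_{j,W}$ and an
independent cascade from $W$. So
$\mathcal K\pt_{\{x\}}=\Law(\tilde A(x))*\mathcal K\pt_W$, where $\tilde A(x)$
refers to that copy alone. By~\eqref{eq:coin} and $\sum_x\alpha_x=1$,
\begin{equation}\label{eq:simulate}
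\Bigl\|\mathcal K\sum_{x\in H_{j,W}}\alpha_x\partial_{\{x\}}
-\mathcal K(\pt_W-\pt_\emptyset)\Bigr\|\le N^{-c-1}.
\end{equation}

\emph{The start probabilities.} Put $\Lambda=12|Z|$, so that
$\mu\Lambda^2\le N^{-\beta/2}$ for large $N$. Below we choose numbers
$\zeta_{j,W}$ with $|\zeta_{j,W}|\le\Lambda^{2j-2}$. For $x\in H_{j,W}$, set
\[
a_x=2\Lambda^{2j-2}|\alpha_x|,\qquad a'_x=a_x+\zeta_{j,W}\alpha_x,\qquad
p^0_x=\mu^ja_x,\qquad p^\sigma_x=\mu^ja'_x .
\]
Both $a_x$ and $a'_x$ lie in $[0,6\Lambda^{2j-2}]$, so both probabilities lie
in $[0,6\mu(\mu\Lambda^2)^{j-1}]$. Define $Q=\mathcal K\Pi_{p^0}$, which does
not depend on $\sigma$. A permutation of $O$ permutes the copies of round $1$,
and then those of each later round. It thus extends to an automorphism of the
network that preserves $p^0$. This proves (a).

For $W\subseteq Z$, let $\wt(W)=\sum_{x\in W}j(x)$ and
$d_W=\prod_{x\in W}a'_x-\prod_{x\in W}a_x$. By~\eqref{eq:product},
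\begin{equation}\label{eq:expand}
\Pi_{p^\sigma}-\Pi_{p^0}
=\sum_{j=1}^R\mu^j\Bigl(\sum_W\zeta_{j,W}\sum_{x\in H_{j,W}}
\alpha_x\partial_{\{x\}}+E_j\Bigr)
+\sum_{\wt(W)>R}\mu^{\wt(W)}d_W\partial_W ,
\end{equation}
where
\[
E_j=\sum_{W\subseteq Z:\ |W|\ge2,\ \wt(W)=j}d_W\partial_W .
\]
We have $E_1=0$. For $j\ge2$, the measure $E_j$ depends only on the choices
made in rounds before $j$. It has total mass $0$, and it is supported on sets
of at most $j$ nodes from those rounds. We may therefore define
\[
\zeta_{1,W}=\sigma(W),\qquad \zeta_{j,W}=-E_j(W)\quad(j\ge2).
\]
With this choice, $\sum_W\zeta_{j,W}(\pt_W-\pt_\emptyset)$ equals $\sigma$ for
$j=1$ and $-E_j$ for $j\ge2$.

We verify the bound on $\zeta_{j,W}$ by induction on $j$. It holds for $j=1$
by assumption. If it holds for the rounds of all nodes in a set $W$, then
\begin{equation}\label{eq:dW}
\|d_W\partial_W\|\le\Lambda^{2\wt(W)}(12/\Lambda^2)^{|W|}.
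\end{equation}
There are at most $|Z|^i/i!$ sets of size $i$, and
$12|Z|/\Lambda^2=1/\Lambda$. So for $j\ge2$,
\[
\sum_W|\zeta_{j,W}|\le\|E_j\|
\le\Lambda^{2j}\sum_{i\ge2}\frac{\Lambda^{-i}}{i!}\le\Lambda^{2j-2}.
\]

\emph{The error.} By~\eqref{eq:dW}, the last sum in~\eqref{eq:expand} has norm
at most $(\mu\Lambda^2)^{R+1}\sum_{i\ge1}\Lambda^{-i}/i!\le N^{-c-1}$. Apply
$\mathcal K$ to the first sum and use~\eqref{eq:simulate}. The terms with
$j\ge2$ cancel, and the term $j=1$ becomes
$\mu\mathcal K\sigma=\mu\,\pt_\emptyset\otimes\sigma$, since the outputs are
sinks. The error in this step is at most
\[
N^{-c-1}\sum_{j=1}^R\mu^j\sum_W|\zeta_{j,W}|\le(2^{|O|}+R)\mu N^{-c-1}.
\]
This proves (b). Each $E_j$ has at most $|Z|^R$ terms $d_W\partial_W$, so the
computation takes polynomial time.

For (c), the paths exist by construction. Round $1$ has a single copy, which
contributes $\mu(2\sum_x|\alpha_x|\pm1)=(2\pm1+o(1))\mu$. The later rounds
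contribute at most $6\mu\cdot\mu\Lambda^2|Z|=o(\mu)$.
\end{proof}

\subsection{Making Activation Times Uninformative}

\begin{lemma}\label{lem:layer}
Let $G$ be an acyclic DIC network of depth at most $D$ whose possible seeds
have no incoming edges. There is a layered network $G'$ of depth at most $D$,
with between $1$ and $D+1$ copies of each node of $G$, in which all copies of a
node are active exactly when that node is active in $G$. If $(D+1)r\le r_0$,
then a timed incomplete cascade of $G'$ at rate $r$ can be generated from an
incomplete cascade of $G$ at rate $r_0$, without knowledge of the weights.
\end{lemma}

\begin{proof}
Let $\ell(x)$ be the length of the longest path ending at $x$. Replace $x$ by a
path $x^{\ell(x)}\to\dots\to x^D$ of edges with probability $1$, with $x^i$ in
layer $i$. Replace each edge $(x,y)$ by $(x^{\ell(y)-1},y^{\ell(y)})$, with the
same probability. A seed $x$ becomes $x^0$. Every active node in layer $i$ is
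activated at time $i$.

The copies of a seed are known to be active, so we thin them directly. Suppose
that a non-seed $x$ with $d$ copies is seen in $G$. With probability
$(1-(1-r)^d)/r_0\le1$, we report its copies thinned at rate $r$, conditioned
on a nonempty result. In all other cases we report none of its copies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\nu$ be the noise rate in the assumption, and let $\rho=1-2\nu$. Choose a
rational $g\in(0,\gamma)$, and put $c=C+3$ and $t=\lceil2c/g\rceil$. Choose
$k\ge t+2$ for which the assumption holds with $C'=C+t+2$. Then choose a
rational $\beta\in(0,\gamma/(4k)]$. Let $\mu$ and $r_0$ be as in
Lemma~\ref{lem:source}. Asymptotic notation refers to $N\to\infty$. We ignore
the exponentially small error of simulating biased coins by fair ones.

\paragraph{The Network.}
For each edge $e$ of the complete graph on $[k]$, create two \emph{output
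nodes} $(e,0)$ and $(e,1)$. Let $O_j$ consist of the output nodes of the edges
at $j$. For each $j$, attach a source with outputs $O_j$, using disjoint sets
$Z_1,\dots,Z_k$, and let $Q_j$ be its distribution from
Lemma~\ref{lem:source}. Define
\[
\sigma_j=\sum_{f:\{e\,:\,e\ni j\}\to\{0,1\}}
(-1)^{\sum_ef(e)}\,\pt_{\{(e,f(e))\,:\,e\ni j\}} .
\]
This measure has total mass $0$. It changes sign when the two output nodes of
any edge at $j$ are swapped. Add a node $z$, with an edge of probability $1/2$
from every output node. Add $N$ \emph{followers}, each with an edge of
probability $1$ from $z$.

Let $s\in\{0,1\}^N$. For $j\in[k]$, $i\in[N]$ and $b\in\{0,1\}$, add a node
$u_{j,i,b}$, and join it to each $x\in Z_j$ with probability $p^\sigma_x$,
where $\sigma=(-1)^{s_i\oplus b}\rho\,\sigma_j$. Call this network $G_s$. A
seed set is $S=\{u_{j,i_j,b_j}:j\in[k]\}$, where $i_1,\dots,i_k$ are uniformly
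random distinct indices and the bits $b_j$ are uniform. Write
$y_j=s_{i_j}\oplus b_j$. The graph and the seed distribution do not depend on
$s$, and the depth is at most a constant $D$.

The hard instance is obtained from $G_s$ by applying Lemma~\ref{lem:layer} and
then moving each weight to the nearest point of $[\lambda,1-\lambda]$. It has
$n=\Theta(N)$ nodes, so $(D+1)n^{-\gamma}\le r_0$ and $n^C\le N^{C+1}$ for
large $N$. Moving the weights changes the law of the live edges by at most
$m\lambda\le n^{-C-1}$ in total variation. It thus changes each influence value
by at most $n^{-C-1}$, and the law of $n^C$ cascades by $o(1)$. So it suffices
to simulate incomplete cascades of $G_s$ at rate $r_0$.

\paragraph{What a Cascade Reveals.}
The \emph{view} $\omega$ of a cascade consists of the sets $\omega_j$ of nodes
seen in $Z_j$, the set of output nodes seen, and the true state of $z$. An
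incomplete cascade can be generated from $S$ and $\omega$.

For $\tau\in\{\rho,1\}$ and $y\in\{0,1\}^k$, let $P^\tau_y$ be the law of the
view when source $j$ is started with the probabilities for
$(-1)^{y_j}\tau\sigma_j$. In $G_s$, the view has law $P^\rho_y$ given $S$.

Let $Y_j\subseteq O_j$ be the set of outputs activated by source $j$. The
pairs $(\omega_j,Y_j)$ are independent. The view is obtained from them by a
Markov kernel, which keeps the sets $\omega_j$, thins $\bigcup_jY_j$, and
leaves $z$ inactive with probability $2^{-|\bigcup_jY_j|}$. Let
$\bar P^\tau_y$ be the signed measure obtained by applying this kernel to
\[
\bigotimes_{j=1}^k
\bigl(Q_j+(-1)^{y_j}\tau\mu\,\pt_\emptyset\otimes\sigma_j\bigr).
\]
Let $\xi$ consist of $k$ independent Bernoulli$(\nu)$ bits, so that
$\E(-1)^{\xi_j}=\rho$. Lemma~\ref{lem:source}(b) and multilinearity give
\begin{equation}\label{eq:ideal}
\|P^\tau_y-\bar P^\tau_y\|=O(N^{-c}),\qquad
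\bar P^\rho_y=\E_\xi\,\bar P^1_{y\oplus\xi}.
\end{equation}

Call a view \emph{sparse} if at most $t$ nodes are seen among the sets $Z_j$
and the output nodes. There are at most $N^{g/2}$ such nodes. So under any
$P^\tau_y$, the view fails to be sparse with probability at most
$(r_0N^{g/2})^{t+1}\le N^{-c}$. Let $J(\omega)=\{j:\omega_j=\emptyset\}$.

\begin{lemma}\label{lem:parity}
If $\omega$ is sparse, then $\bar P^1_y(\omega)$ depends on $y$ only through
$\bigoplus_{j\in J(\omega)}y_j$.
\end{lemma}

\begin{proof}
Write $J=J(\omega)$. If $j\notin J$, the term $\pt_\emptyset\otimes\sigma_j$
does not contribute, so the value does not depend on $y_j$.

Call an edge $e=\{j,j'\}\subseteq J$ \emph{free} if neither of its output nodes
is seen. The value $\bar P^1_y(\omega)$ is a sum over $(Y_1,\dots,Y_k)$. For a
free edge $e$, change variables in this sum by swapping $(e,0)$ and $(e,1)$ in
both $Y_j$ and $Y_{j'}$. This preserves the probability that the kernel produces
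the given seen outputs and state of $z$. By Lemma~\ref{lem:source}(a), it
preserves $Q_j(\emptyset,\cdot)$ and $Q_{j'}(\emptyset,\cdot)$. It negates
$\sigma_j$ and $\sigma_{j'}$. Hence $\bar P^1_y(\omega)$ is unchanged when
$y_j$ and $y_{j'}$ are both flipped.

Each $j\notin J$ accounts for at least one seen node. So at most
$t-(k-|J|)\le|J|-2$ edges inside $J$ are not free. The complete graph on $J$ has
edge connectivity $|J|-1$, so the free edges connect $J$. The flips above
therefore generate all flips of an even number of bits in $J$.
\end{proof}

\begin{lemma}\label{lem:signal}
Let $\Delta=(\rho\mu)^k2^{-\binom k2}$, so that
$\Delta=\Omega(N^{-\gamma/4})$. There is a number $F_0$, independent of $S$,
such that in $G_s$,
\[
F^*_z(S)=F_0-\Delta(-1)^{y_1+\dots+y_k}+O(N^{-c}).
\]
\end{lemma}

\begin{proof}
Let $\phi(y)$ be the mass that $\bar P^\rho_y$ gives to views in which $z$ is
inactive. It involves only the marginals of the $Q_j$ on the outputs, and these
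are invariant under every swap. The argument of Lemma~\ref{lem:parity}, with all
edges free, shows that $\phi(y)$ depends only on $\bigoplus_jy_j$. Expanding
the product, the coefficient of $(-1)^{y_1+\dots+y_k}$ in $\phi$ is
\[
(\rho\mu)^k\sum_{Y_1,\dots,Y_k}2^{-|\bigcup_jY_j|}\prod_j\sigma_j(Y_j)
=(\rho\mu)^k\prod_e\ \sum_{f,f'\in\{0,1\}}(-1)^{f+f'}2^{-|\{f,f'\}|}.
\]
Each factor of the last product is $2\cdot\frac12-2\cdot\frac14=\frac12$, so the
coefficient is $\Delta$. By~\eqref{eq:ideal}, $F^*_z(S)=1-\phi(y)+O(N^{-c})$.
\end{proof}

\paragraph{Simulating Cascades from Equations.}
We are given $L^{C'}$ equations in dimension $L=N+t$. Suppose for now that they
have a secret, whose first $N$ bits we call $s$, and that we know its last $t$
bits.

For $0\le d\le t$, say that an equation has \emph{type $d$} if its first $k-d$
indices lie in $[N]$ and its last $d$ indices are $N+1,\dots,N+d$. Each type has
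probability at least $(1-o(1))L^{-t}$. So with probability $1-o(1)$, there are
at least $2N^{C+1}$ equations of each type. After the known bits are removed
from its label, an equation of type $d$ is a $(k-d)$-sparse equation for $s$
with noise $\nu$. We generate one pair $(S,\omega)$ as follows.
\begin{enumerate}
\item Draw $y'\in\{0,1\}^k$ uniformly, and draw $\omega\sim P^1_{y'}$ by running
the sources. This does not require $s$. If $\omega$ is not sparse, choose $S$
arbitrarily and stop. Otherwise let $J=J(\omega)$.
\item Take an unused equation of type $k-|J|$, and use its indices in $[N]$ as
$(i_j)_{j\in J}$. Complete them at random to $k$ distinct indices in $[N]$. Add
$|J|-1$ fresh Bernoulli$(\nu)$ bits to its label modulo $2$, and call the result
$\ell$.
\item Choose $b_1,\dots,b_k$ uniformly subject to
$\bigoplus_{j\in J}b_j=\ell\oplus\bigoplus_{j\in J}y'_j$, and set
$S=\{u_{j,i_j,b_j}:j\in[k]\}$.
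\end{enumerate}

\begin{lemma}\label{lem:sim}
The law of this pair $(S,\omega)$ is within total variation distance
$O(N^{-c})$ of the law of the seed set and view in $G_s$.
\end{lemma}

\begin{proof}
In $G_s$, the vector $y$ is uniform and independent of the indices.
By~\eqref{eq:ideal}, up to an error of $O(N^{-c})$, we may set
$y'=y\oplus\xi$ and draw $\omega\sim P^1_{y'}$. In this description, $y'$ is
uniform; the indices, $\xi$ and the pair $(y',\omega)$ are independent; and
$b_j=s_{i_j}\oplus\xi_j\oplus y'_j$.

If $\omega$ is sparse, draw $y''$ uniformly among the vectors that have the
same parity as $y'$ on $J=J(\omega)$. Otherwise put $y''=y'$. By
Lemma~\ref{lem:parity}, the kernel $(y',\omega)\mapsto(y'',\omega)$ fixes the
signed measure $2^{-k}\bar P^1_{y'}(\omega)$. By~\eqref{eq:ideal}, it therefore
changes the law of $(y',\omega)$ by $O(N^{-c})$. At this cost we may set
$b_j=s_{i_j}\oplus\xi_j\oplus y''_j$ instead.

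For sparse $\omega$, given the indices, $\xi$ and $y'$, the vector $b$ is now
uniform subject to
\[
\bigoplus_{j\in J}b_j=\bigoplus_{j\in J}(s_{i_j}\oplus\xi_j)\ \oplus\
\bigoplus_{j\in J}y'_j .
\]
The first sum on the right has the same joint law with the indices as $\ell$
does. This is the procedure above. Views that are not sparse contribute at most
$N^{-c}$.
\end{proof}

\paragraph{The Distinguisher.}
Suppose that a learner as in Theorem~\ref{thm:main} exists. Set aside $N$
equations of type $0$ for testing. For each of the $2^t$ guesses of the last $t$
secret bits, do the following.

Generate $n^C$ cascades by the procedure above and Lemma~\ref{lem:layer}, and run
the learner on them, enforcing its time bound. Choose one copy of each follower,
and let $\bar F(S)$ be the average of the learned values at these $N$ nodes. For
a test equation with indices $i_1,\dots,i_k$, draw the bits $b_j$ uniformly to
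form a seed set $S$, and obtain $S'$ by flipping $b_1$. Predict the label
$\bigoplus_jb_j$ if $\bar F(S')>\bar F(S)$, and its complement otherwise. Accept
if, for some guess, at least a $1/2+\rho/4$ fraction of the test labels are
predicted correctly. This takes polynomial time.

If the labels are uniformly random, the test labels are independent of the
predictions. Hoeffding's inequality shows that we accept with probability
$o(1)$.

Now suppose that the equations have a secret, and consider the correct guess. By
Lemma~\ref{lem:sim}, the training data are within $O(N^{C+1-c})+o(1)=o(1)$ of
true data from the hard instance. So with probability at least $2/3-o(1)$, the
learner achieves~\eqref{eq:error} with $\varepsilon=n^{-\gamma}$. In that case,
Jensen's inequality gives
\[
\E_S\bigl[(\bar F(S)-F^*_z(S))^2\bigr]=O(N^{-\gamma})=o(\Delta^2),
\]
where $F^*_z$ refers to $G_s$. This bound absorbs the effect of moving the
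weights and an evaluation error of $1/N$. Both $S$ and $S'$ have the seed
distribution. By Markov's inequality, with probability $1-o(1)$, both values of
$\bar F$ are within $\Delta/2$ of those of $F^*_z$. Lemma~\ref{lem:signal} then
shows that $\bar F(S')-\bar F(S)$ has the sign $(-1)^{y_1+\dots+y_k}$, so the
prediction is $\bigoplus_js_{i_j}$.

Each test label is thus predicted correctly with probability at least
$1-\nu-o(1)=1/2+\rho/2-o(1)$, independently given the hypothesis. We accept with
probability at least $2/3-o(1)$. The advantage exceeds $1/2$ for all large $L$,
which contradicts the assumption.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For the DIC model, let $\varphi(x)=1-e^{-x}$ and
$\theta^*_{uv}=-\ln(1-w_{uv})$, and let the vector $\theta_v$ of parameters
entering $v$ range over a cube of side $\Theta=\max\{1,\ln(1/\lambda)\}$ with a
corner at the origin. For the DLT model, let $\varphi(x)=x$,
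$\theta^*_{uv}=w_{uv}$ and $\Theta=1$, and let $\theta_v$ range over nonnegative
vectors of sum at most $1$. Write $X$ for the vector of states of the
in-neighbors of $v$. Given $S\not\ni v$ and the states of all nodes before $v$ in
a topological order, $v$ is active with probability
$\varphi(\theta^*_v\cdot X)$.

\paragraph{The Iteration.}
Define
\[
g_v(\theta)=\E\bigl[\ind\{v\notin S\}(\varphi(\theta\cdot X)-X_v)X\bigr],
\qquad
e_v(\theta)=\E\bigl[\ind\{v\notin S\}
(\varphi(\theta\cdot X)-\varphi(\theta^*_v\cdot X))^2\bigr].
\]
Since $\varphi$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$, we have
$\langle g_v(\theta),\theta-\theta^*_v\rangle\ge e_v(\theta)$.

Run $I$ steps of projected gradient descent, using estimates of $g_v$ that are
accurate to $\eta\le1$ in each coordinate. The regret bound for online gradient
descent~\cite{Zinkevich} states that, with a suitable fixed step size, the
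average of $\langle\hat g,\theta-\theta^*_v\rangle$ over the iterates $\theta$
and their update vectors $\hat g$ is at most the diameter of the domain times
$\max\|\hat g\|_2/\sqrt I$. Hence the average of $e_v$ over the iterates is at
most $2n\Theta/\sqrt I+n\Theta\eta$. Choose $I$ and $1/\eta$ polynomial in
$n\Theta/(\varepsilon\delta)$ so that this is at most
$(\varepsilon\delta/(2n))^2$, and output a random iterate $\theta_v$ for each
$v$.

If all estimates are accurate, Markov's inequality gives
$\sum_v\sqrt{e_v(\theta_v)}\le\varepsilon$ with probability at least
$1-\delta/2$. Couple the true and the learned cascade in topological order. The
probability that they first differ at $v$ is at most $\sqrt{e_v(\theta_v)}$. So
they differ with probability at most $\varepsilon$, which
implies~\eqref{eq:error}.

\paragraph{Estimating the Direction.}
Let $\hat X_u=1$ for $u\in S$ and $\hat X_u=\tilde X_u/r$ otherwise. Given the
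complete cascade, $\hat X_u$ is unbiased for $X_u$, and $\hat X_u\hat X_{u'}$ is
unbiased for $X_uX_{u'}$ when $u\ne u'$. Both are bounded by $1/r^2$. These
estimators suffice for the DLT model.

For the DIC model, we also need $X_ue^{-\theta\cdot X}$. Let $T$ contain each
in-neighbor $u'$ independently with probability $1-e^{-\theta_{u'}}$. With
$A=A(S)$,
\[
X_ue^{-\theta\cdot X}
=\E_T\bigl[\ind\{T\cap A=\emptyset\}
-\ind\{(T\cup\{u\})\cap A=\emptyset\}\bigr].
\]
It is therefore enough to estimate $\ind\{T\cap A=\emptyset\}$ for a given set
$T$. If $T$ contains a seed, the value is $0$. Otherwise the number $j$ of nodes
seen in $T$ is Binomial$(K,r)$, where $K=|T\cap A|$.

Put $a=1-r$ and $f(x)=(2-r)x/(1+ax)$. Let $\psi(j)$ be the Taylor polynomial of
$f^j$ at $0$, of degree $d$, evaluated at $-a$. On the circle $|x|=1/3$ we have
$|f|\le1$, so Cauchy's estimate gives $|\psi(j)|\le3^{d+1}$. Moreover,
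\[
\E_j\bigl[f(x)^j\bigr]=(a+rf(x))^K=\Bigl(\frac{a+x}{1+ax}\Bigr)^K .
\]
This function equals $\ind\{K=0\}$ at $x=-a$. It is bounded by $1$ on the unit
disk, so its Taylor coefficients are bounded by $1$. The bias of $\psi$ is thus
at most $\sum_{i>d}a^i\le e^{-rd}/r$. For
$d=\lceil r^{-1}\ln(4/(r\eta))\rceil$, the bias is at most $\eta/4$ and
$|\psi|\le(4/(r\eta))^{O(1/r)}$.

In both models, we average over fresh cascades. By Hoeffding's inequality, all
estimates are accurate to $\eta$ with probability at least $1-\delta/2$ within
the stated time.\qed

\section{Proof of Theorem~\ref{thm:network}}\label{app:network}

Apply Lemma~\ref{lem:source} with $N=n$, $O=\{o\}$, $g=\gamma/2$, $\beta=1/2$
and $c=C+1$. Take $1/\mu$ disjoint copies of $Z$ that share the output $o$, and
call their nodes \emph{inner}. Add a seed $u$ with edges to all inner nodes and
to $o$. In the network $G_\pm$, the edge from $u$ to an inner node $x$ has
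probability $p^\sigma_x$, where $\sigma=\pm\partial_{\{o\}}$.

Let $\pi_\pm$ be the probability that no inner node is active. Since
$p^\sigma_x\le6\mu$, Lemma~\ref{lem:source}(c) gives $\pi_+\to e^{-3}$ and
$\pi_-\to e^{-1}$. Give the edge $(u,o)$ probability $0$ in $G_+$ and
probability $1-\pi_+/\pi_-$ in $G_-$. The latter tends to $1-e^{-2}>0.8$. The
event that $o$ is active and no inner node is active has probability $0$ in
$G_+$. In $G_-$, it has probability $\pi_--\pi_+\to e^{-1}-e^{-3}>0.3$.

Let $\omega$ be the set of inner nodes seen at rate $r_0$. The measure $\sigma$
has total mass $0$, so the term $\mu\,\pt_\emptyset\otimes\sigma$ in
Lemma~\ref{lem:source}(b) does not affect the marginal on $2^Z$. Summing the
errors over the copies, the two laws of $\omega$ are within total variation
distance $n^{-c}/\mu\le n^{-C}$.

In both networks, $o$ is inactive with probability exactly $\pi_+$, and this
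event forces $\omega=\emptyset$. So in both networks, for every set $W$,
\[
\Pr[\omega=W,\ X_o=0]=\pi_+\ind\{W=\emptyset\},\qquad
\Pr[\omega=W,\ X_o=1]=\Pr[\omega=W]-\pi_+\ind\{W=\emptyset\}.
\]
The two laws of $(\omega,X_o)$ are therefore also within $n^{-C}$, and so are
the laws of the incomplete cascades.

Finally, apply Lemma~\ref{lem:layer} with $r=n^{-\gamma}$. It preserves the edge
probabilities and the probability of the event above, and it does not increase
the distance. The layered graph has $O(n^{1/2+1/20})$ nodes, and we add isolated
nodes to reach $n$.\qed

\end{document}
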